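# The Hellinger risk of convex models in regression with random design

Claude

*Autonomous unpublished manuscript*

We study Gaussian regression with random design when the design distribution is arbitrary and the functions in the model may be unbounded. Neither the Hellinger metric dimension nor the $\mathbb L_2$ one then gives the order of the Hellinger risk. We identify the quantity that replaces them for every convex model. It is a local dimension, computed after deleting a set of small probability, for a distance whose integrand is quadratic near zero and sublinear at infinity. Up to universal constants, it gives the smallest remainder term possible in an oracle inequality, for each model, design and sample size. It also gives the minimax risk, up to constants for Cauchy errors and up to a logarithm for Gaussian errors, and some power of this logarithm is unavoidable. As a consequence, the factor $\log\|s\|_\infty$ in a model selection theorem of Birgé disappears for convex models, although it is necessary in general.

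*Keywords:* convex models; Hellinger distance; metric dimension; minimax risk; model selection; random design regression

## 1. Introduction

A model $S$ for an unknown function $s$ is useful if it leads to an estimator whose risk is bounded by an approximation term plus a term depending only on $S$. The second term is the price of the model, and model selection consists in balancing it against the first. It is therefore a basic problem to read this price from the geometry of $S$.

We consider this problem for $n$ independent observations $(X_i,Y_i)$ with

$$Y_i=s(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

The $X_i$ have an arbitrary known distribution $\mu$ on a measurable space $\mathcal X$. The $\varepsilon_i$ are independent of them and Gaussian with mean zero and known variance, which we take equal to one. Let $h(t,u)$ be the Hellinger distance between the distributions of $(X_1,Y_1)$ under $t$ and $u$. We want to know, for a large enough constant $\kappa$, the smallest $\rho$ for which some estimator satisfies

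$$\mathbb E_s\big[h^2(s,\hat s)\big]\le \kappa\,h^2(s,S)+\rho\qquad\text{for all measurable } s. \tag{1.2}$$

For uniformly bounded models, $h$ is equivalent to the $\mathbb L_2(\mu)$-distance and the relevant notion is the metric dimension of Le Cam (1973) and Birgé (1983); see also Yang and Barron (1999). Matching upper and lower bounds in terms of local entropy were obtained by Neykov (2023) for convex sets in the Gaussian sequence model. They were extended to star-shaped regression models by Prasadan and Neykov (2025), and to contaminated samples by Li and Neykov (2026). Both extensions rest on a Bernstein moment condition, under which the two distances are again equivalent. The recent upper bounds of Mendelson (2026) allow heavy tails, but require the $\mathbb L_4$- and $\mathbb L_2$-norms to be equivalent on $S-S$.

Birgé (2004), motivated by Baraud (2002), showed that without such conditions the $\mathbb L_2$-risk has anomalous rates, while the Hellinger risk behaves much better. He proved that a model of dimension $D$ for the $\mathbb L_2$-distance costs at most a constant times $(D/n)(1\vee\log\|s\|_\infty)$. The $\rho$-estimators of Baraud *et al.* (2017) and Baraud and Birgé (2018) need no bound on $s$. For a VC-subgraph model of index $D$ they give the price $(D/n)(1+\log_+(n/D))$. For linear models, leave-one-out arguments give bounds that are valid for all designs (Forster and Warmuth 2002; Mourtada *et al.* 2021). These results provide sufficient conditions. To our knowledge, the price of a general convex model under a given design has not been determined. Note that convexity of $S$ does not make the corresponding set of distributions convex.

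We shall determine this price up to universal constants. The answer has the form of Le Cam's formula with two changes: a part of $\mathcal X$ may be deleted, at a cost equal to its probability, and the dimension is computed for a distance that lies between the Hellinger and $\mathbb L_2$-distances. No boundedness, compactness or equivalence of moments is assumed. Among the consequences are a model selection theorem with no logarithmic factor and a comparison with the white noise model that holds for all convex sets.

The usual tests between Hellinger balls do not suffice here, since a model with a small price need not be totally bounded. We work instead with the increase in the information carried by the sample when the model is dilated. This increase can be small even when the information itself is arbitrarily large. A local dimension controls it, and it controls in turn the error made in predicting one observation from the others. Our estimators come from a minimax argument, and we make no claim about computing them.

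## 2. A distance adapted to unbounded models

### 2.1. The main result

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Set

$$\ell(u)=u^2\wedge1,\qquad \psi(u)=u^2\wedge|u|^{1/2},$$

and, for a measurable function $f$ and a measurable set $A$,

$$L(f)=\int\ell(f)\,d\mu,\qquad d_A(f)=\Big(\int_A\psi(f)\,d\mu\Big)^{1/2},\qquad \mathcal B_A(\eta)=\{f: d_A(f)\le\eta\}.$$

Since $h^2(t,u)=\int(1-e^{-(t-u)^2/8})\,d\mu$, we have

$$cL(t-u)\le h^2(t,u)\le CL(t-u). \tag{2.1}$$

The functions $\sqrt\ell$ and $\sqrt\psi$ are subadditive, so $\sqrt L$ and $d_A$ satisfy the triangle inequality. Moreover,

$$d_A(\lambda f)\le(\lambda\vee\lambda^{1/4})\,d_A(f)\qquad\text{for }\lambda>0. \tag{2.2}$$

Thus shrinking a function makes it uniformly smaller for $d_A$, which is not true for $L$. All our models are non-empty subsets of $\mathbb L_{1/2}(\mu)$, a space that contains $\mathbb L_2(\mu)$.

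**Definition 1.** *Let $D_A(S,\eta)$ be the supremum of $\log|P|$ over the finite sets $P\subset S$ such that $d_A(u-v)>\eta$ for all distinct $u,v\in P$, and $P\subset t+\mathcal B_A(2\eta)$ for some $t\in S$. The index of $S$ is*

$$r_n(S)=\inf_{A\subset\mathcal X,\ \eta>0}\Big\{\mu(A^c)+\eta^2+\frac{1+D_A(S,\eta)}{n}\Big\}.$$

It follows from the definition that

$$1/n\le r_n(S)\le2\qquad\text{and}\qquad r_N(S)\le r_n(S)\le (N/n)\,r_N(S)\quad\text{for }N\ge n. \tag{2.3}$$

We write $R_n(S)=\inf_{\hat s}\sup_{s\in S}\mathbb E_s[h^2(s,\hat s)]$ for the minimax risk.

**Theorem 1.** *Let $\mu$ be any probability measure, $S$ any convex subset of $\mathbb L_{1/2}(\mu)$ and $n\ge1$.*

*(i) There is an estimator such that, for all measurable $s$,*

$$\mathbb E_s\big[h^2(s,\hat s)\big]\le C\big[h^2(s,S)+r_n(S)\big].$$

*(ii) If some estimator satisfies (1.2) with $\kappa\ge1$, then $r_n(S)\le C(\kappa^3\rho+1/n)$.*

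*(iii) The minimax risk satisfies $r_n(S)\le C\big[R_n(S)\log\big(4/r_n(S)\big)+1/n\big]$.*

The terms $1/n$ matter only for very small models. If $S$ is convex with Hellinger diameter $\operatorname{diam}(S)$, Le Cam's two-point bound gives $R_n(S)\ge c(\operatorname{diam}^2(S)\wedge n^{-1})$, while a constant estimator satisfies (1.2) with $\kappa=2$ and $\rho=2\operatorname{diam}^2(S)$. Hence, for a suitable universal $\kappa$, *the best $\rho$ in (1.2) is of order $r_n(S)\wedge\operatorname{diam}^2(S)$*.

Part (i) is proved in Section 3, and parts (ii) and (iii) in Section 4. We also show there that the logarithm in (iii) disappears for Cauchy errors, but cannot be replaced by a constant for Gaussian ones.

### 2.2. Why the usual distances fail

Let $\mu$ be the Lebesgue measure on $[0,1]$ and $E$ an interval.

The line $\{\theta\mathbb 1_E:\theta\in\mathbb R\}$ has minimax risk at most $C/n$. Yet it contains infinitely many points at mutual Hellinger distance about $\sqrt{\mu(E)}$, so its Hellinger dimension at that scale is infinite.

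A ball of radius $\epsilon$ in $\mathbb L_1$ has $r_n\le2\epsilon+1/n$, because $\psi(u)\le|u|$. Its local dimension for the $\mathbb L_2$-distance is infinite at all scales and on all sets of positive measure, as one sees from disjoint spikes.

The space of all square integrable functions vanishing outside $E$ has $r_n\le\mu(E)+1/n$, whereas $D_{\mathcal X}(S,\eta)$ is always infinite. Deleting a set is therefore necessary as well.

We shall see in Section 5 that the $\mathbb L_2$-dimension always bounds the price of a convex model. This is false without convexity. Following Birgé (2004), say that $S$ has *Euclidean metric dimension bounded by $D$* if, for each $\eta>0$, it has an $\eta$-net in $\mathbb L_2(\mu)$ with at most $x^D$ points in every open ball of radius $x\eta$, $x\ge2$. The next result shows that the factor $\log\|s\|_\infty$ in his Theorem 2 cannot be improved in general.

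**Proposition 1.** *If $n\vee4\le N\le e^n$, there is a set $S$ of $N$ functions, bounded by $N^3$, with Euclidean metric dimension bounded by $4$ and $R_n(S)\ge c\,n^{-1}\log N$.*

**Proof.** Let $\delta=1/(8n)$ and $a^2=(\log N)/(8n)$. Let $z_1,\dots,z_N$ be independent symmetric signs on $[\delta,1]$, and let $S$ consist of the functions

$$s_k=k\delta^{-1/2}\mathbb 1_{[0,\delta)}+az_k\mathbb 1_{[\delta,1]},\qquad1\le k\le N.$$

Then $|k-l|\le\|s_k-s_l\|_2\le2|k-l|$. A maximal $\eta$-separated subset therefore has at most $4x+1\le x^4$ points in a ball of radius $x\eta$.

With probability at least $7/8$, no $X_i$ falls in $[0,\delta)$. Given this event, the Kullback–Leibler divergence from the sample under $s_k$ to the sample under $0$ is $na^2/2=(\log N)/16$. Since $L(s_k-s_l)\ge a^2$ for $k\ne l$, Fano's inequality gives the result. □

## 3. Bounding the risk from above

In this section the errors are either standard Gaussian or standard Cauchy. Inequality (2.1) holds in both cases, since the squared Hellinger distance between two Cauchy laws shifted by $u$ is also of order $\ell(u)$. We therefore use the loss $L$, and set $L(s,S)=\inf_{t\in S}L(s-t)$.

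### 3.1. Reduction to Bayes risks

An estimator is a jointly measurable real function of the data and of $x\in\mathcal X$. A random element is *simple* if it takes finitely many values. When the regression function is simple, Bayes estimators are obtained by minimizing the posterior loss at each $x$, and independent randomization cannot improve on them.

We write $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. Besides the chain rule and data processing, we use the bound

$$I(U;Z\mid O)\le\mathbb E\,\mathrm{KL}\big(P_{Z\mid U,O},Q_O\big), \tag{3.1}$$

valid for any reference distribution $Q_O$ depending only on $O$.

The first lemma is a form of the minimax theorem of decision theory (Le Cam 1986).

**Lemma 1.** *Let $\phi$ be a non-negative real function on the set of measurable functions. Suppose that for each simple random function $s$ some estimator has $\mathbb EL(s-\hat s)\le\mathbb E\phi(s)$. Then one estimator has $\mathbb E_sL(s-\hat s)\le2\phi(s)$ for all $s$.*

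**Proof.** Consider the Markov kernels that associate with the data and a point $x$ a distribution on $[-\infty,\infty]$. Our experiment is dominated, so these kernels form a convex weak\* compact subset of the dual of an $\mathbb L_1$-space with values in $C[-\infty,\infty]$. Since $\ell$ extends continuously to $[-\infty,\infty]$, the risk at each $s$ is a continuous affine function of the kernel. The minimax theorem of Fan (1953) yields a kernel whose risk is at most $\phi(s)$ for all $s$.

Replace this kernel by its smallest median, and infinite medians by $0$. At least half of the mass of the kernel is as far from $s(x)$ as the median is, so the risk is at most doubled. □

We shall need one consequence of Theorem 1 of Birgé (2004), which is proved in Birgé (2006). Applied to models reduced to single points, it shows that for any sequence of functions $(t_j)_{j\ge1}$ there is an estimator satisfying

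$$\mathbb E_sL(s-\hat s)\le C\inf_{j\ge1}\big\{L(s-t_j)+(1+\log j)/n\big\}\qquad\text{for all }s. \tag{3.2}$$

This allows us to use a variable that we do not observe, at a cost proportional to the information it carries. The rejection sampling in the proof is in the spirit of Harsha *et al.* (2010).

**Lemma 2.** *Let $s$ be a simple random function, $O$ a random element, $Z$ a random vector and $\hat t$ an estimator based on $(O,Z)$. From $O$ and a new $n$-sample from (1.1), one can build $\hat s$ with*

$$\mathbb EL(s-\hat s)\le C\Big[\mathbb EL(s-\hat t)+\frac{1+I(s;Z\mid O)}n\Big].$$

**Proof.** We argue conditionally on $O$. Write $\hat t=t(Z)$, let $\nu$ be the law of $Z$, and draw $Z_1,Z_2,\dots$ from $\nu$, independently of each other and of $s$. By (3.2), the Bayes risk is at most $C\,\mathbb E\inf_j\{L(s-t(Z_j))+(1+\log j)/n\}$.

Fix $s$ and let $q=\int e^{-nL(s-t(z))}\nu(dz)$. Accept each index $j$ with probability $e^{-nL(s-t(Z_j))}$, and let $J$ be the first accepted index. Then $\mathbb E\log J\le\log\mathbb EJ=\log(1/q)$. If $\nu'$ is the law of $Z_J$, we also have

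$$0\le\mathrm{KL}(\nu',\nu)=\log(1/q)-n\,\mathbb EL(s-t(Z_J)).$$

Finally, the variational formula for the divergence gives

$$\log(1/q)\le n\,\mathbb E[L(s-\hat t)\mid s]+\mathrm{KL}(P_{Z\mid s},\nu).$$

It remains to integrate with respect to $s$ and $O$. □

### 3.2. Covering a model by smaller copies of itself

A polytope is the convex hull of finitely many elements of $\mathbb L_{1/2}(\mu)$.

**Definition 2.** *A set $S$ has property $\mathbb H(A,\eta,D)$ if every finite subset of $S$ has a translate contained in a polytope $K\ni0$ such that, for some finite set $F$,*

$$8K\subset F+K+\mathcal B_A(\eta)\qquad\text{and}\qquad\log|F|\le D. \tag{3.3}$$

For $S\subset\mathbb L_2(\mu)$, let $D^{(2)}(S,\eta)$ be defined like $D_A(S,\eta)$, with the $\mathbb L_2(\mu)$-norm in place of $d_A$. The next proof adapts Ruzsa's covering argument (Tao and Vu 2006, Chapter 2).

**Lemma 3.** *A convex set $S$ has property $\mathbb H(A,32\eta,10D_A(S,\eta))$. If $S\subset\mathbb L_2(\mu)$, it also has property $\mathbb H(\mathcal X,32\eta,10D^{(2)}(S,\eta))$.*

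**Proof.** Let $\mathcal B$ be $\mathcal B_A(\eta)$ in the first case and the $\mathbb L_2$-ball of radius $\eta$ in the second. Let $D$ be the corresponding dimension, and let $K_1\subset S$ be the convex hull of the given finite set. Call a set $\lambda$-separated if the differences of its distinct elements lie outside $\lambda\mathcal B$. Let $N(\lambda)$ be the largest cardinality of a $\lambda$-separated subset of $K_1$. It is finite by compactness and non-increasing in $\lambda$.

For $\lambda\ge1$ we have $N(\lambda)\le e^DN(2\lambda)$. Indeed, $K_1$ is covered by $N(2\lambda)$ sets $t+2\lambda\mathcal B$ with $t\in K_1$. The map $u\mapsto t+(u-t)/\lambda$ sends a $\lambda$-separated subset of $K_1\cap(t+2\lambda\mathcal B)$ to a $1$-separated subset of $S\cap(t+2\mathcal B)$, which has at most $e^D$ points by (2.2).

Set $K=K_1-K_1$, and choose a $16$-separated set $P\subset K_1/2$ with $N(32)$ points. Let $F_1\subset8K_1$ be any set whose distinct elements have their differences outside $K/2+16\mathcal B$. The sums $f+p$, with $f\in F_1$ and $p\in P$, are distinct and form a $16$-separated subset of $8.5K_1$. Hence

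$$|F_1|\,N(32)\le N(16/8.5)\le N(1)\le e^{5D}N(32).$$

A maximal such $F_1$ satisfies $8K_1\subset F_1+K/2+16\mathcal B$. Taking differences gives (3.3) with $F=F_1-F_1$ and radius $32\eta$. In the second case we use $\psi(u)\le u^2$. □

From now on $X=(X_1,\dots,X_n)$, and $\xi,\xi'$ denote independent vectors of independent standard Cauchy variables. For $a,b\ge0$, the vector $a\xi+b\xi'$ has the law of $(a+b)\xi$. The divergence between two standard Cauchy laws shifted by $u$ equals (Chyzak and Nielsen 2019)

$$\log(1+u^2/4)\le2\psi(u). \tag{3.4}$$

For a simple random function $V$, independent of $(X,\xi)$, and a polytope $K$, define

$$\mathcal I(V)=I\big(V;V(X)+\xi\mid X\big),\qquad\mathcal C(K)=\sup\{\mathcal I(V):V\text{ simple with values in }K\}.$$

By (3.1) and (3.4), $\mathcal I(V)\le2n\,\mathbb E\,d_{\mathcal X}^2(V)$, so the capacity $\mathcal C(K)$ is finite. If $V$ and $W$ are independent, the chain rule gives

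$$I\big(V;(V+W)(X)+\xi\mid X\big)=\mathcal I(V+W)-\mathcal I(W). \tag{3.5}$$

**Lemma 4.** *If (3.3) holds with $A=\mathcal X$, then $\mathcal C(4K)\le\mathcal C(K)+D+2n\eta^2$.*

**Proof.** Let $V$ take its values in $4K$. Write $2V=f+u+b$, where $f\in F$, $u\in K$ and $b\in\mathcal B_{\mathcal X}(\eta)$ are functions of $V$. Conditioning on $f$ reduces the information by at most $\log|F|$, so we may suppose that $f$ is constant. The average of $u(X)+\xi$ and $b(X)+\xi'$, shifted by $f(X)/2$, is $V(X)$ plus standard Cauchy noise. The two vectors are independent given $(V,X)$. Hence $\mathcal I(V)\le\mathcal I(u)+\mathcal I(b)\le\mathcal C(K)+2n\eta^2$. □

### 3.3. Predicting one coordinate from the others

We now show that a random vector whose information grows little under dilation and under addition has predictable coordinates. The second hypothesis is a small doubling condition of the kind studied by Tao (2010) and Kontoyiannis and Madiman (2014).

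Let $\zeta$ and $\zeta'$ be independent vectors with independent coordinates distributed as $\varepsilon_1+\xi_1$. We begin with dimension one.

**Lemma 5.** *Let $a,a'$ be independent simple real variables, independent of $\theta=\zeta_1+\zeta_1'$, and let $Z=a+a'+\theta$. Then*

$$I(a;Z)+I(a';Z)\ge c\inf_{m\in\mathbb R}\mathbb E\,\ell(a-m).$$

**Proof.** We may assume that $0$ is a median of both $a$ and $a'$. The function $F_z(u)=\mathbb P(u+a'+\theta>z)$ is increasing, and Pinsker's inequality gives $I(a;Z)\ge2\operatorname{var}F_z(a)$ for every $z$. Let $\tau$ be the smallest number in $[1,\infty)$ such that $\mathbb P(|a|\le\tau)\ge1/2$ and $\mathbb P(|a'|\le\tau)\ge1/2$.

Suppose that $\tau=1$. The density of $\theta$ is continuous and positive, so $F_0'\ge c$ on $[-1,1]$. Thus $(F_0(u)-F_0(0))^2\ge c\,\ell(u)$ for all $u$. Since $F_0(0)$ is a median of $F_0(a)$,

$$2\operatorname{var}F_0(a)\ge\mathbb E\big(F_0(a)-F_0(0)\big)^2\ge c\,\mathbb E\,\ell(a).$$

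Suppose now that $\tau>1$. We show that the sum of the two informations is at least $c$, which suffices. After exchanging $a$ and $a'$ and changing signs if necessary, we have $\mathbb P(a\ge\tau)\ge1/4$. The variable $a'+\theta$ falls in $(-2\tau,2\tau]$ with probability at least $\mathbb P(|\theta|<1)/2$. Some interval $(z-\tau,z]$ therefore has probability at least $c$, which means that $F_z(\tau)-F_z(0)\ge c$. As $\mathbb P(a\le0)\ge1/2$, we obtain $\operatorname{var}F_z(a)\ge c$. □

For a simple random vector $V\in\mathbb R^N$, independent of $(\zeta,\zeta')$, and a set of coordinates $E$, put

$$i_E(V)=I\big(V;(V+\zeta)_E\big),\qquad i_E^+(V)=I\big(V;(V+\zeta+\zeta')_E\big).$$

Neither quantity decreases when an independent simple vector is added to $V$.

**Lemma 6.** *Let $V'$ be an independent copy of $V$ and suppose that, for all $E$,*

$$i_E(V)-i_E^+(V)\le\Gamma\qquad\text{and}\qquad i_E^+(V+V')-i_E^+(V)\le\Gamma. \tag{3.6}$$

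*Let $e_j$ be the Bayes risk, for the loss $\ell$, of estimating $V_j$ from $(V_i+\zeta_i)_{i\ne j}$. Then $\sum_je_j\le C\Gamma$.*

**Proof.** Set $Y=V+\zeta$, $Y'=V'+\zeta'$ and $Y^+=Y+\zeta'$. For $j\notin E$, define

$$\alpha(j,E)=I(V_j;Y_j\mid Y_E),\qquad\beta(j,E)=I(V_j;Y_j^+\mid Y_E),$$

$$\omega(j,E)=I(V_j+V_j';Y_j+Y_j'\mid Y_E,Y_E').$$

By the chain rule and symmetry, $\omega-\beta$ equals both $I(V_j';Y_j+Y_j'\mid Y_E,Y_E')$ and $I(V_j;Y_j+Y_j'\mid Y_E,Y_E')$. Lemma 5, applied conditionally on $(Y_E,Y_E')$, gives

$$(\omega-\beta)(j,E)\ge c\,e_j. \tag{3.7}$$

We bound $\omega-\alpha$ and $\alpha-\beta$ separately.

Since conditioning reduces differential entropy,

$$\alpha(j,E)=i_{E\cup\{j\}}(V)-i_E(V),\qquad\omega(j,E)\le i^+_{E\cup\{j\}}(V+V')-i_E^+(V+V').$$

Both differences in (3.6) are non-negative, so $|i_E^+(V+V')-i_E(V)|\le\Gamma$. Let $j_1,\dots,j_N$ be a uniformly random ordering of the coordinates, and set $E_k=\{j_1,\dots,j_k\}$ and $m=\lfloor N/2\rfloor$. By telescoping,

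$$\sum_{k=m+1}^N(\omega-\alpha)(j_k,E_{k-1})\le2\Gamma. \tag{3.8}$$

Next, for any set $G$ we have $i_G(V)-i_G^+(V)=I(V;Y_G\mid Y_G^+)$. Expand this by the chain rule. If $H$ denotes differential entropy, the term of index $j$ is at least

$$H(Y_j\mid Y_j^+,Y_{G\setminus\{j\}})-H(\zeta_j\mid\zeta_j+\zeta_j')=(\alpha-\beta)(j,G\setminus\{j\}).$$

Therefore $\sum_{j\in G}(\alpha-\beta)(j,G\setminus\{j\})\le\Gamma$. Given $E_k$, the index $j_k$ is uniform on $E_k$, so the mean of $(\alpha-\beta)(j_k,E_{k-1})$ is at most $\Gamma/k$. Combining this with (3.7) and (3.8) gives

$$c\,\frac{N-m}N\sum_je_j\le2\Gamma+\Gamma\sum_{k=m+1}^N\frac1k\le3\Gamma.\qquad\square$$

### 3.4. The oracle inequality

**Proposition 2.** *Suppose that $S$ has property $\mathbb H(A,\eta,D)$ and that the errors are Gaussian or Cauchy. There is an estimator such that, for all measurable $s$,*

$$\mathbb E_sL(s-\hat s)\le C\Big[L(s,S)+\mu(A^c)+\eta^2+\frac{1+D}n\Big].$$

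Together with Lemma 3, this proves Theorem 1(i) for both error distributions.

**Proof.** Multiplying all elements of $S$ by $\mathbb 1_A$ increases $L(s,S)$ by at most $\mu(A^c)$, so we may assume that $A=\mathcal X$. The case $n=1$ is trivial, and it is enough to prove the bound with $2n$ observations.

By Lemma 1, we may take $s$ to be a simple random function. Choose $\bar s\in S$, as a function of $s$, such that $b=s-\bar s$ satisfies $L(b)\le L(s,S)+1/n$. There are a fixed function $s_0$ and a polytope $K$ satisfying (3.3) such that $\bar s-s_0\in K$. Let $W$ be a simple random element of $K$, independent of everything else, with $\mathcal I(W)\ge\mathcal C(K)-1$. Set

$$V=\bar s-s_0+2W.$$

*An auxiliary sample.* Let $O$ consist of $W$ and the first $n$ observations, and let $G=\{x:|b(x)|\le1\}$. Given $(s,O)$, draw independent Bernoulli variables $\chi_i$ with means $\mathbb 1_G(X_i)/2$. Define $Z=(Z_i)_{i\le n}$ by

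$$Z_i=\big(\chi_i,\ \chi_i[Y_i-b(X_i)+\xi_i]\big)=\big(\chi_i,\ \chi_i[\bar s(X_i)+\zeta_i]\big),\qquad\zeta_i=\varepsilon_i+\xi_i.$$

We keep only a random half of the points in $G$ so that discarding a point outside $G$ costs just one bit. A similar device appears in Clarkson and Shor (1989).

In (3.1), take for $Q_O$ the law of the pairs $(\chi_i',\chi_i'[Y_i+\xi_i])$, where the $\chi_i'$ are independent fair coins. The $i$th pair contributes $\log2$ if $X_i\notin G$, and $\frac12\log(1+b^2(X_i)/4)$ otherwise. Hence

$$I(s;Z\mid O)\le n\,\mathbb EL(b). \tag{3.9}$$

*The hypotheses of Lemma 6.* We work conditionally on $(X,\chi)$ and identify a function with the vector of its values at the $X_i$ for which $\chi_i=1$. This conditioning changes the law of $s$, but $s$, $W$ and $\zeta$ remain independent and the last two keep their laws. Let $V'$ be a conditionally independent copy of $V$, and let $W_1,W_2$ be further independent copies of $W$. Denote by $\Gamma_1$ and $\Gamma_2$ the values, under the conditional law, of

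$$I\big(V;(V+W_1)(X)+\xi\big)\qquad\text{and}\qquad I\big(W_1;(W_1+W_2)(X)+\xi\big),$$

where all $n$ coordinates are observed.

The vector $2\zeta$ has the law of $\zeta+\zeta'$ plus an independent vector, which is zero for Cauchy errors. By data processing we have, for every $E$,

$$i_E^+(V)\ge i_E(V/2)\ge i_E(W),\qquad i_E(V)\le i_E(V+W_1)\le i_E(W)+\Gamma_1.$$

The sum of $(V+W_1+\zeta)_E$ and $(V'+W_2+\zeta')_E$ carries information at most $2\Gamma_1$ about $(V,V')$. Therefore

$$i_E^+(V+V')\le i_E^+(V+V'+W_1+W_2)\le i_E^+(W_1+W_2)+2\Gamma_1\le i_E(W)+\Gamma_2+2\Gamma_1.$$

Thus (3.6) holds with $\Gamma=2\Gamma_1+\Gamma_2$.

Given $(V,X)$, the vector $(V+W_1)(X)+\xi$ is independent of $\chi$. By (3.5) and Lemma 4,

$$\mathbb E\Gamma_1\le I\big(V,\chi;(V+W_1)(X)+\xi\mid X\big)=\mathcal I(V+W_1)-\mathcal I(W)\le D+2n\eta^2+1,$$

because $V+W_1\in4K$. The same bound holds for $\mathbb E\Gamma_2$.

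*Conclusion.* Lemma 6 provides predictors $\hat V_j$, depending only on $X$, $\chi$ and $(\chi_i[V(X_i)+\zeta_i])_{i\ne j}$, such that

$$\sum_{j=1}^n\mathbb E\big[\chi_j\,\ell(V(X_j)-\hat V_j)\big]\le C(1+D+n\eta^2).$$

Fix an index $j$ for which the term is smallest. Let $\hat V(x)$ be the value of $\hat V_j$ when $(X_j,\chi_j)$ is replaced by $(x,1)$. Given $(s,W)$, the triples $(X_i,\chi_i,\zeta_i)$ are independent, so this term equals $\frac12\mathbb E\int_G\ell(V-\hat V)\,d\mu$. The function $\hat t=\hat V+s_0-2W$ can be computed from $(O,Z)$, and

$$\mathbb EL(s-\hat t)\le2\,\mathbb EL(b)+2\,\mathbb E\int_G\ell(V-\hat V)\,d\mu\le C\Big[\mathbb EL(b)+\eta^2+\frac{1+D}n\Big].$$

We conclude by (3.9) and Lemma 2, applied with the remaining $n$ observations. □

## 4. Bounding the risk from below

In this section $S$ is convex. Let $\gamma_n$ be the supremum, over simple random elements of $S$, of the Bayes risk for the loss $L$ from $n$ observations with *Cauchy* errors. It is non-increasing in $n$ and unchanged by translations of $S$.

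### 4.1. Cauchy errors

The first lemma bounds the increase of information by the risk. It plays the role of the relation between information and mean square error in Gaussian channels (Guo *et al.* 2005), but with a bounded loss.

**Lemma 7.** *If $n\ge2$ and $V$ is a simple random element of $S$, then $\mathcal I(2V)-\mathcal I(V)\le2n\gamma_{n-1}$.*

**Proof.** Let $Y=V(X)+\xi/2$ and $Y^+=Y+\xi'/2$. The difference equals $I(V;Y\mid X,Y^+)$. Given $(V,X,Y^+)$, the $Y_i$ are independent, with laws of the form $B(V(X_i),Y_i^+)$.

Let $\hat V_i$ be the value at $X_i$ of the Bayes estimator based on $(X_k,Y_k^+)_{k\ne i}$, and put $u_i=V(X_i)-\hat V_i$. Use the product of the laws $B(\hat V_i,Y_i^+)$ as the reference in (3.1). The variable $Y_i^+-V(X_i)$ is independent of $(V(X_i),\hat V_i)$. By the chain rule for divergences and (3.4), the mean contribution of index $i$, given this pair, is

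$$\log(1+u_i^2)-\log(1+u_i^2/4)\le2\ell(u_i).$$

Finally, $\mathbb E\,\ell(u_i)\le\gamma_{n-1}$. □

The second lemma shows that, by convexity, a bound for the loss $\ell$ implies a bound for the unbounded loss $\psi$ outside a small set. It is a statistical analogue of the theorem of Nikishin (1970).

**Lemma 8.** *There is a set $A_X\subset\mathcal X$, depending measurably on the design $X$, with the following property. For every simple random element $V$ of $S$, some estimator $\hat V$ based on $(X,V(X)+\xi)$ satisfies*

$$\mathbb E\Big[\mu(A_X^c)+\int_{A_X}\psi(V-\hat V)\,d\mu\Big]\le C\gamma_n.$$

**Proof.** Let $\pi$ be the law of $V$. Let $g_\pi(x,X)$ be the Bayes risk, conditional on $X$, of estimating $V(x)$ with the loss $\psi$. We first prove that

$$\mathbb E\int\big(1\wedge g_\pi(x,X)\big)\,\mu(dx)\le C\gamma_n. \tag{4.1}$$

Given $X$, draw independent triples $(V_l,Y^{(l)},V_l')$, $1\le l\le m$. Here $V_l$ has law $\pi$, the vector $Y^{(l)}$ is $V_l(X)$ plus standard Cauchy noise, and $V_l'$ is drawn from the posterior given $(X,Y^{(l)})$. Let $c_l=l^{-2}/\sum_{k\le m}k^{-2}$, so that $c_l\ge1/(2l^2)$.

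The function $\sum c_lV_l$ belongs to $S$, and $\sum c_lY^{(l)}$ is an observation of it with standard Cauchy errors. It can thus be estimated with risk at most $\gamma_n$. The same estimator has the same risk for $\sum c_lV_l'$. Hence

$$\mathbb EL\Big(\sum_lc_l(V_l-V_l')\Big)\le4\gamma_n. \tag{4.2}$$

For independent symmetric variables $z_l$, we have

$$\mathbb E\,\ell\Big(\sum z_l\Big)\ge c\,\mathbb E\Big[1\wedge\sum z_l^2\Big]\ge c\Big[1-\prod\big(1-\mathbb E\,\ell(z_l)\big)\Big]\ge c\Big[1\wedge\sum\mathbb E\,\ell(z_l)\Big].$$

The first step is the Paley–Zygmund inequality, applied conditionally on the $|z_l|$. Given $X$, the variables $V_l(x)-V_l'(x)$ are independent, symmetric and identically distributed. Moreover, $\sum_{l\ge1}\ell(u/(2l^2))\ge\psi(u)/8$. Letting $m\to\infty$ in (4.2), we obtain

$$\mathbb E\int\Big(1\wedge\mathbb E\big[\psi(V_1(x)-V_1'(x))\mid X\big]\Big)\mu(dx)\le C\gamma_n.$$

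Since $V_1'(x)$ is a randomized estimator of $V_1(x)$, (4.1) follows.

Now let $w$ range over the measurable functions of $(x,X)$ with values in $[0,1]$. They form a convex weak\* compact set. Put

$$\Phi(w,\pi)=\mathbb E\int(1-w+wg_\pi)\,d\mu.$$

As $g_\pi(x,X)\le\mathbb E\psi(V(x))$ is integrable, $\Phi$ is continuous and affine in $w$. It is concave in $\pi$, because a Bayes risk is an infimum of linear functions of the prior. By (4.1), $\sup_\pi\min_w\Phi\le C\gamma_n$. Fan's theorem gives a single $w$ such that $\Phi(w,\pi)\le C\gamma_n$ for all $\pi$. Take $A_X=\{x:w(x,X)\ge1/2\}$, and let $\hat V$ be the Bayes estimator for $\psi$. □

**Theorem 2.** *For every convex $S\subset\mathbb L_{1/2}(\mu)$ and every $n$,*

$$c\,r_n(S)\le\gamma_n+1/n\le C\,r_n(S).$$

*For Cauchy errors, $R_n(S)+1/n$ is therefore of order $r_n(S)$.*

**Proof.** The upper bounds on $\gamma_n$ and $R_n(S)$ were proved in Section 3, and $R_n(S)\ge c\gamma_n$ for Cauchy errors. By (2.3), it remains to show that $r_n(S)\le C(\gamma+1/n)$ for $n\ge2$, where $\gamma=\gamma_{n-1}$.

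With $A_X$ as in Lemma 8, let

$$A=\{x:\mathbb P(x\notin A_X)\le1/256\}.$$

Markov's inequality gives $\mu(A^c)\le C\gamma$. For a random function $f$, write

$$[\![f]\!]=\Big(\mathbb E\int_{A\cap A_X}\psi(f)\,d\mu\Big)^{1/2}.$$

This quantity satisfies the triangle inequality and (2.2). Set $\eta^2=C_1(\gamma+1/n)$ and $\epsilon=\eta/64$, with $C_1$ so large that the bound in Lemma 8 is at most $\epsilon^2$.

We must prove that $\log|P|\le C(n\gamma+1)$ for every set $P$ as in Definition 1. After translating $S$, we may assume that the centre $t$ is $0$. Let $K\subset S$ be the convex hull of $P\cup\{0\}$, and let $\delta=2^{-32}$. Take independent simple random functions $U,W,W'$ such that $U$ is uniform on $P$, $W$ takes its values in $\delta K$ with $\mathcal I(W)\ge\mathcal C(\delta K)-1$, and $W'$ is a copy of $W$. Define

$$V=\tfrac14\big(\delta^{-1}W'+U\big),\qquad Y=(V+W)(X)+\xi.$$

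Then $V+W\in K$. By (3.5) and 32 applications of Lemma 7,

$$I(W',U;Y\mid X)\le\mathcal C(K)-\mathcal C(\delta K)+1\le64n\gamma+1. \tag{4.3}$$

We shall see that $Y$ turns a description of $W$ into a description of both $W'$ and $U$. Let $R$ be the infimum of $I(W;\Omega\mid X)$ over the random vectors $\Omega$, jointly distributed with $(W,X)$, for which some estimator $\hat W$ based on $(X,\Omega)$ has $[\![W-\hat W]\!]\le\epsilon$. It is finite because $W$ is simple. Choose such an $\Omega$ with information at most $R+1$, independent of the other variables given $(W,X)$, and put $Z=(Y,\Omega)$. Data processing gives $I(W',U;\Omega\mid X,Y)\le I(W;\Omega\mid X)$. Hence, by (4.3),

$$I(W';Z\mid X)+I(U;Z\mid X,W')=I(W',U;Z\mid X)\le R+64n\gamma+2. \tag{4.4}$$

Estimate $V+W$ by Lemma 8 and subtract $\hat W$. This yields $\hat V$, based on $(X,Z)$, with $[\![V-\hat V]\!]\le2\epsilon$. Consequently,

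$$[\![\delta^{-1}W'+U-4\hat V]\!]\le\eta/8. \tag{4.5}$$

Since $[\![U]\!]\le2\eta$, (2.2) gives $[\![W'-4\delta\hat V]\!]\le3\eta\,\delta^{1/4}\le\epsilon$. The definition of $R$ now implies $I(W';Z\mid X)\ge R$, and (4.4) becomes

$$I(U;Z\mid X,W')\le64n\gamma+2.$$

Finally, let $\hat U=(4\hat V-\delta^{-1}W')\mathbb 1_{A_X}$. By (4.5), the independence of $U$ and $X$, and the definition of $A$,

$$\mathbb E\,d_A^2(U-\hat U)\le\frac{\eta^2}{64}+\mathbb E\int_{A\setminus A_X}\psi(U)\,d\mu\le\frac{\eta^2}{64}+\frac{4\eta^2}{256}=\frac{\eta^2}{32}.$$

The point of $P$ nearest to $\hat U$ thus equals $U$ with probability at least $7/8$. As $U$ is independent of $(X,W')$, Fano's inequality gives $\frac78\log|P|\le64n\gamma+2+\log2$. □

### 4.2. Gaussian errors

To prove Theorem 1(ii) and (iii), we treat a Gaussian sample as an unobserved variable in the Cauchy problem.

Let $N=Mn$, where the integer $M\ge1$ will be chosen below, and write $r_N$ for $r_N(S)$. Let $V$ be a simple random element of $S$. From a first Cauchy sample of size $N$, Lemma 8 and Theorem 2 provide $A_X$ and $\hat V$ with

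$$\mathbb E\Big[\mu(A_X^c)+\int_{A_X}\psi(V-\hat V)\,d\mu\Big]\le Cr_N. \tag{4.6}$$

Let $(X_i',Y_i')_{i\le n}$ be a second Cauchy sample, and let $O$ consist of both samples.

Suppose that for each $V$ we can find $Z$ and an estimator $\hat t$ based on $(O,Z)$ with $\mathbb EL(V-\hat t)\le\alpha$ and $I(V;Z\mid O)\le\beta$. Lemma 2, with a third sample of size $N$, then bounds $\gamma_{3N}$. By Theorem 2 and (2.3),

$$r_N\le C\big[\alpha+(1+\beta)/N\big]. \tag{4.7}$$

Let $Q_i$ be the standard Cauchy law centred at $Y_i'$. The divergence $\mathrm{KL}(\mathcal N(V(X_i'),1),Q_i)$ depends only on the error $Y_i'-V(X_i')$. It grows logarithmically with that error, so its mean is a finite universal constant $c_0$.

**Proof of Theorem 1(ii).** For $\tau\ge1$, let $B=\{x\in A_X:|V(x)-\hat V(x)|>\tau\}$. Define $s=\hat V$ on $B$ and $s=V$ elsewhere. By (4.6),

$$\mathbb EL(s-V)\le\mathbb E\mu(B)\le C\tau^{-1/2}r_N.$$

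Let $Z_i=s(X_i')+\varepsilon_i$ with new Gaussian errors, and let $\hat t$ be the estimator in (1.2) applied to $(X_i',Z_i)_{i\le n}$. Given $V$ and the first sample, these pairs form a Gaussian sample with regression function $s$. We may therefore take $\alpha=C(\kappa\tau^{-1/2}r_N+\rho)$.

As the reference law for $Z_i$, use $\mathcal N(\hat V(X_i'),1)$ if $X_i'\in A_X$, and $Q_i$ otherwise. On $A_X$ we have $(s-\hat V)^2\le\tau^{3/2}\psi(V-\hat V)$. By (3.1) and (4.6), we may take $\beta=Cn\tau^{3/2}r_N$. Then (4.7) reads

$$r_N\le C\big[(\kappa\tau^{-1/2}+\tau^{3/2}/M)\,r_N+\rho+1/N\big].$$

Choose $\tau$ to be a large multiple of $\kappa^2$, and then $M$ of order $\kappa^3$, so that the coefficient of $r_N$ on the right is at most $1/2$. By (2.3), $r_n(S)\le Mr_N\le C(\kappa^3\rho+1/n)$. □

**Proof of Theorem 1(iii).** Now take $Z_i=V(X_i')+\varepsilon_i$ and apply a nearly minimax estimator, which allows $\alpha=CR_n(S)+1/N$. Set $p=r_N/4\le1/2$, and use the reference law $(1-p)\mathcal N(\hat V(X_i'),1)+pQ_i$.

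Given $u_i=(V-\hat V)(X_i')$, the mean divergence is at most

$$\min\{u_i^2/2+2p,\ c_0+\log(1/p)\}\le2p+C\log(1/p)\,\ell(u_i).$$

By (4.6), $\mathbb E\,\ell(u_i)\le Cr_N$, so we may take $\beta=Cnr_N\log(4/r_N)$. From (4.7) and (2.3),

$$r_N\le C\big[R_n(S)+1/N+M^{-1}r_N\log\big(4M/r_n(S)\big)\big].$$

The last term is absorbed by the left-hand side for a suitable $M$ of order $\log(4/r_n(S))$. We conclude as before. □

### 4.3. The cost of robustness

With Gaussian errors, a few large values of $s$ can carry much information. An estimator that is designed only for $s\in S$ may rely on them. One that satisfies (1.2) cannot, since a small Hellinger perturbation erases them. The two problems really do have different rates.

**Proposition 3.** *For all large $n$ there are a design $\mu$ and a polytope $S$ such that, with Gaussian errors,*

$$r_n(S)\ge c\,n^{-1}\log n\qquad\text{and}\qquad R_n(S)\le C\,n^{-1}(\log n)^{4/5}.$$

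**Proof.** Set $v=(\frac12\log n)^{1/5}$, $N=\lceil\sqrt n\rceil$, $p=v/n$ and $a^2=v^5/(8n)$. Under $\mu$, let $o_1,\dots,o_N,z_1,\dots,z_N$ be independent symmetric variables. The $z_j$ are signs, and $|o_j|$ is Bernoulli with mean $p$. Let $S$ be the convex hull of the functions $v^3o_j+az_j$.

We have $h^2(az_j,S)\le p$. By Fano's inequality, every estimator has risk at least $ca^2$ at one of the functions $az_j$. Theorem 1(i) then gives $r_n(S)\ge ca^2-p$, which proves the first claim.

For the second, let $s=\sum_j\theta_j(v^3o_j+az_j)$ with $\theta$ in the simplex, and let $n_j$ be the number of $i$ with $o_j(X_i)\ne0$. Put

$$\hat\theta_j=\frac1{v^3n_j}\sum_iY_i\,o_j(X_i)\quad\text{if }n_j\ge v/2,\qquad\hat\theta_j=0\quad\text{otherwise}.$$

Given $(o_j(X_i))_{i\le n}$ with $n_j\ge v/2$, the variable $v^3n_j(\hat\theta_j-\theta_j)$ is a sum of $n_j$ independent symmetric terms. The logarithm of the Laplace transform of each term at $v^2$ is at most $v^4+p(\cosh v^5-1)\le v^4+1$. Therefore

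$$\mathbb P\big(|\hat\theta_j-\theta_j|>6/v,\ n_j\ge v/2\big)\le2e^{-2v^5}=2/n.$$

Replace $\hat\theta_j$ by $0$ when $|\hat\theta_j|\le12/v$. Outside an event of probability $2N/n$, each coordinate with $n_j\ge v/2$ then has squared error at most $18\theta_j/v$. By Chebyshev's inequality, the other coordinates contribute at most $\sum_j\theta_j^2\,\mathbb P(n_j<v/2)\le4/v$ on average. The projection $\tilde\theta$ of this vector on the simplex thus satisfies $\mathbb E|\tilde\theta-\theta|^2\le C/v$. For $\hat s=a\sum_j\tilde\theta_jz_j$, the inequality $\ell(u)\le|u|\wedge u^2$ gives

$$\mathbb E_sL(s-\hat s)\le2v^3p+Ca^2/v\le Cv^4/n.\qquad\square$$

## 5. Consequences for model selection

We return to Gaussian errors. The index has several properties that are not apparent from its definition. For $S\subset\mathbb L_2(\mu)$, let $R_n^{\rm wn}(S)$ be the minimax risk for the squared $\mathbb L_2(\mu)$-loss when $s$ is observed in Gaussian white noise of level $n^{-1/2}$ on $\mathbb L_2(\mu)$.

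**Proposition 4.** *Let $S$, $S_1$ and $S_2$ be convex models.*

*(i) If $S\subset\mathbb L_2(\mu)$ has Euclidean metric dimension bounded by $D\ge1$, then $r_n(S)\le CD/n$.*

*(ii) If $S\subset\mathbb L_2(\mu)$, then $r_n(S)\le C[R_n^{\rm wn}(S)+1/n]$.*

*(iii) We have $r_n(S_1+S_2)\le C[r_n(S_1)+r_n(S_2)]$.*

*(iv) Replacing $\mu$ by a probability measure $\nu\le\lambda\mu$ multiplies $r_n(S)$ by at most $C\lambda$.*

**Proof.** By Proposition 2 and Theorem 2, a convex model with property $\mathbb H(A,\eta,D)$ has index at most $C[\mu(A^c)+\eta^2+(1+D)/n]$. In particular, Lemma 3 gives

$$r_n(S)\le C\inf_{\eta>0}\big\{\eta^2+(1+D^{(2)}(S,\eta))/n\big\}.$$

For (i), an $(\eta/3)$-net shows that $D^{(2)}(S,\eta)\le D\log8$ for all $\eta$. For (ii), take $\eta^2=32R_n^{\rm wn}(S)+1/n$. Fano's inequality in the white noise model gives $\frac78D^{(2)}(S,\eta)\le2n\eta^2+\log2$.

If $S_j$ has property $\mathbb H(A_j,\eta_j,D_j)$ for $j=1,2$, then $S_1+S_2$ has property $\mathbb H(A_1\cap A_2,\eta_1+\eta_2,D_1+D_2)$. Also, $\mathbb H(A,\eta,D)$ for $\mu$ implies $\mathbb H(A,\sqrt\lambda\,\eta,D)$ for $\nu$. With Lemma 3, these two facts prove (iii) and (iv). □

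Part (ii) shows that the Hellinger risk is bounded by the white noise risk, up to a constant factor and a term of order $1/n$, on every convex set and for every design. Part (iii) applies to additive and partially linear models without any condition on the dependence between the components.

**Theorem 3.** *Let $\{S_m\}_{m\in\mathcal M}$ be a finite or countable family of convex subsets of $\mathbb L_{1/2}(\mu)$, with weights satisfying $\sum_me^{-\Delta_m}\le1$. There is an estimator such that, for all measurable $s$,*

$$\mathbb E_s\big[h^2(s,\hat s)\big]\le C\inf_{m\in\mathcal M}\Big\{h^2(s,S_m)+r_n(S_m)+\frac{\Delta_m}n\Big\}.$$

*In particular, if $S_m\subset\mathbb L_2(\mu)$ has Euclidean metric dimension bounded by $D_m\ge1$ for each $m$, then*

$$\mathbb E_s\big[h^2(s,\hat s)\big]\le C\inf_{m\in\mathcal M}\Big\{h^2(s,S_m)+\frac{D_m+\Delta_m}n\Big\}. \tag{5.1}$$

**Proof.** By (2.3) and Lemma 1, we may use $2n$ observations and take $s$ to be a simple random function. Let $Z=m(s)$ attain the infimum to within $1/n$, and let $O$ be the first half of the sample. Let $\hat t$ be the estimator of Theorem 1(i) for the model $S_Z$, computed from $O$. The information $I(s;Z\mid O)$ is at most the entropy of $Z$, which is at most $\mathbb E\Delta_Z$. Lemma 2 gives the first bound, and Proposition 4(i) gives the second. □

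Compared with Theorem 2 of Birgé (2004), inequality (5.1) does not require $s$ to be bounded, contains no factor $\log\|s\|_\infty$, and measures the approximation error by the Hellinger distance. By Proposition 1, it would be false without convexity. By Theorem 1(ii), the term $r_n(S_m)$ in Theorem 3 has the smallest possible order for every model of Hellinger diameter at least $n^{-1/2}$, even when that model is used alone.

## References

Baraud, Y. (2002) Model selection for regression on a random design. *ESAIM Probab. Statist.*, **6**, 127–146.

Baraud, Y. and Birgé, L. (2018) Rho-estimators revisited: general theory and applications. *Ann. Statist.*, **46**, 3767–3804.

Baraud, Y., Birgé, L. and Sart, M. (2017) A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **65**, 181–237.

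Birgé, L. (2004) Model selection for Gaussian regression with random design. *Bernoulli*, **10**, 1039–1051.

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

Chyzak, F. and Nielsen, F. (2019) A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965.

Clarkson, K.L. and Shor, P.W. (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, **4**, 387–421.

Fan, K. (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA*, **39**, 42–47.

Forster, J. and Warmuth, M.K. (2002) Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, 76–102.

Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

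Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010) The communication complexity of correlation. *IEEE Trans. Inform. Theory*, **56**, 438–449.

Kontoyiannis, I. and Madiman, M. (2014) Sumset and inverse sumset inequalities for differential entropy and mutual information. *IEEE Trans. Inform. Theory*, **60**, 4503–4514.

Le Cam, L.M. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Le Cam, L.M. (1986) *Asymptotic Methods in Statistical Decision Theory.* New York: Springer-Verlag.

Li, Y. and Neykov, M. (2026) Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Mendelson, S. (2026) An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021) Distribution-free robust linear regression. arXiv:2102.12919.

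Neykov, M. (2023) On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

Nikishin, E.M. (1970) Resonance theorems and superlinear operators. *Russian Math. Surveys*, **25**(6), 125–187.

Prasadan, A. and Neykov, M. (2025) Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

Tao, T. (2010) Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, **19**, 603–639.

Tao, T. and Vu, V.H. (2006) *Additive Combinatorics.* Cambridge: Cambridge University Press.

Yang, Y. and Barron, A.R. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.
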